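# Lower bounds for single-source $k$-splittable min-cost flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salazar and Skutella showed that a single-source flow $x$ can be rounded, at no extra cost, to a flow with at most $k$ paths per commodity and arc loads at most $(1+\frac1{2k-1})x_e+d_{\max}/k$. We prove for every $k$ that, with this additive term, the factor cannot be lowered below $1+\frac1{10k-2}$, even in planar networks with two demand values. The best possible factor is therefore $1+\Theta(1/k)$. For the path values that their algorithm uses, it is $1+\frac1{2k}\pm O(1/k^2)$.

*Keywords:* Lower bound; Network flow; Rounding; Unsplittable flow; $k$-splittable flow

## 1. Introduction

This note is about the following rounding problem. It goes back to the work of Kleinberg [1] on unsplittable flows and of Baier, Köhler, and Skutella [2] on flows with few paths.

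*Cost-preserving $k$-splittable rounding with factor $\alpha\ge 1$.*

**Given:** A digraph $G=(V,E)$ with costs $c\ge0$; a source $s$; commodities $i=1,\dots,p$ with sinks $t_i$ and demands $d_i>0$; a flow $x$ satisfying these demands.

**Task:** Route each commodity along at most $k$ paths so that the resulting flow $y$ has cost $c(y)\le c(x)$ and
$$y_e\le \alpha x_e+\frac{d_{\max}}k\qquad\text{for all } e\in E. \tag{1}$$

Here $d_{\max}$ is the largest demand. A flow with at most $k$ paths per commodity is *$k$-splittable*, and the amount sent along a path is the *value* of that path. Path values are arbitrary and may depend on the whole input. We allow parallel arcs and commodities with a common sink.

The additive term in (1) cannot be reduced, whatever $\alpha$ is. To see this, spread one commodity evenly over many parallel arcs. If costs are ignored, then $\alpha=1$ is always possible: cut every demand into $k$ equal parts and apply the theorem of Dinitz, Garg, and Goemans [3]. Any need for a larger factor is thus due to the cost bound. Let $\alpha_k$ be the infimum of the factors for which the task always has a solution.

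Goemans conjectured that $\alpha=1$ suffices for $k=1$ (see [4]), and Skutella [4] proved $\alpha_1\le2$. For $k=2$, Kolliopoulos [5] obtained the factor $4/3$ with the larger additive term $\frac23d_{\max}$. The best upper bound we know of for general $k$ comes from rounding demands up to sums of $k$ powers of 2.

**Theorem 1** (Salazar and Skutella [6]). *For every $k\ge1$, the task always has a solution with $\alpha=1+\frac1{2k-1}$.*

In July 2026, Rybin [7] refuted Goemans' conjecture with a network on seven nodes; a formal verification is given in [8]. The loads in that network yield $\alpha_1\ge 25/24$. Afrasyab [9] studies which conflict structures such networks can encode. Bérczi, Liu, Reis, and Tarnawski [10] refute a related conjecture on two-sided errors. All these constructions concern $k=1$.

On the positive side, the factor can disappear when the additive term is enlarged. Kumar and Swamy [11] find 2-splittable flows with $c(y)\le c(x)$ and $y\le x+d_{\max}$. In planar networks, the theorem of Traub, Vargas Koch, and Zenklusen [12], applied to $k$ equal parts, gives $c(y)\le c(x)$ and $y\le x+2d_{\max}/k$. Both results have twice the additive term of (1). To our knowledge, the literature does not exclude $\alpha_k=1$ for any $k\ge2$.

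**Our contribution.** We show that the multiplicative loss in Theorem 1 is necessary, up to a constant, for every $k$.

**Theorem 2.** *Let $k\ge1$, $0<\delta<\frac12$, and*
$$1\le\alpha<f_k(\delta):=1+\frac{\delta(1-2\delta)}{k+(k-1)\delta}.$$
*There is a planar acyclic instance with costs in $\{0,1\}$ and demands in $\{k,k-\delta\}$, together with a flow $x$, such that every $k$-splittable flow obeying (1) costs more than $x$.*

The loss can also be expressed in terms of the spread of the demands. For $\rho>1$, define $\alpha_k(\rho)$ like $\alpha_k$, but only for instances whose demands lie in $[d_{\max}/\rho,\,d_{\max}]$.

**Corollary 1.** *Let $k\ge1$, $\rho>1$, and $\mu:=\min\{\rho-1,\frac1{2k-1}\}$. Then*

1. $\displaystyle 1+\frac1{10k-2}\le\alpha_k\le1+\frac1{2k-1}$;
2. $1+\mu/8\le\alpha_k(\rho)\le1+\mu$;
3. $\rho-3k(\rho-1)^2\le\alpha_k(\rho)\le\rho$.

The upper bounds are those of the method of [6]. By part 3, the loss $\rho-1$ caused by rounding all demands up to $d_{\max}$ is optimal, including its constant, as $k(\rho-1)\to0$.

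The constant in Theorem 1 is also asymptotically optimal once the path values of [6] are fixed. After scaling to $d_{\max}=k$, that algorithm chooses integers $q_1,\dots,q_k\le0$ for each commodity $i$ such that $\bar d_i=\sum_j2^{q_j}$ is minimal subject to $\bar d_i\ge d_i$. It then uses paths of values $2^{q_j}d_i/\bar d_i$. We call these the *dyadic path values*.

**Theorem 3.** *Let $k\ge2$ and $1\le\alpha<1+\frac1{2k}-\frac1{2k^2}$. There is an instance with a flow $x$ such that every flow with dyadic path values obeying (1) costs more than $x$.*

So an asymptotic improvement of the constant requires different path values, however the paths are chosen.

Finally, a loss of order $1/k$ already occurs with four commodities. It persists if the cost bound and the additive term are slightly relaxed.

**Theorem 4.** *For every $k\ge1$ there is an instance with four commodities and a flow $x$ such that every $k$-splittable flow $y$ with*
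$$y_e\le\Bigl(1+\frac1{64k}\Bigr)x_e+\Bigl(1+\frac1{256k^2}\Bigr)\frac{d_{\max}}k\qquad\text{for all }e\in E \tag{2}$$
*has cost $c(y)>(1+\frac1{32k})\,c(x)$.*

Our building block is Rybin's triangle [7], in which three nested arcs make three routes pairwise incompatible. Those conflicts depend on the path values, which for $k\ge2$ are chosen by the rounding. We use three measures to deal with this.

- Sinks are entered through many thin parallel arcs, so no path has value much above 1.
- Demands are $k$ or $k-\delta$. Each commodity then needs all $k$ paths and can essentially decide only how to distribute its shortfall $\delta$ among them.
- A commodity of demand $k-\delta$ has no route that avoids the triangles. Its shortfall therefore leaves cheap capacity unused, wherever it is placed.

We do not determine $\alpha_k$ exactly. The two bounds on $\alpha_k-1$ differ by a factor that decreases from 8 at $k=1$ towards 5. Our results concern the rounding guarantee (1), and we make no claim that the congestion ratio derived from it in [6] is optimal.

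## 2. Proof of Theorem 2

We begin with the effect of an upper bound on path values. Throughout, the paths of a routing are counted with multiplicity.

**Lemma 1.** *Let $\eta,\sigma\ge0$ with $\eta+k\sigma<1$. Suppose that a demand $k-\eta$ is routed along at most $k$ paths, each of value at most $1+\sigma$. Then exactly $k$ paths have positive value, and any $h\ge1$ of them have total value at least $h-\eta-(k-1)\sigma$.*

**Proof.** Add paths of value 0 until there are $k$ paths. Any $k-h$ of them carry at most $(k-h)(1+\sigma)$, so the other $h$ carry at least $h-\eta-(k-h)\sigma$. For $h=1$ this is positive. $\square$

Next we fix the parameters. For $\beta$ with $\alpha<\beta<f_k(\delta)$, let
$$z:=\frac{k+1-2\delta}{\beta}-k .$$
Since $0<\beta-1<(1-2\delta)/k$,
$$0<\beta z=1-2\delta-k(\beta-1)<1-2\delta. \tag{3}$$
The number $z$ is continuous and strictly decreasing in $\beta$. We can therefore choose $\beta$ so that $z/(k-\delta)$ is rational. Fix positive integers $m$ and $q$ with
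$$mz=q(k-\delta). \tag{4}$$

By (3), the inequality $\beta<f_k(\delta)$ is equivalent to $(\beta-1)(k-\delta)<\delta\beta z$. Dividing by $\beta(k-\delta)$ and using (4) gives $1-\delta q/m<1/\beta$. Hence there is a $\sigma>0$ with
$$2k\sigma<(\beta-\alpha)z\qquad\text{and}\qquad 1-\frac{\delta q}m+\sigma<\frac1\beta. \tag{5}$$
From (3) and (5) we get $k\sigma<\frac12$, and so $\delta+k\sigma<1$.

Fix an integer $N\ge\alpha k/\sigma$. A *bundle* consists of $N$ parallel arcs of equal cost, and $x$ is always divided equally among the arcs of a bundle.

**Construction.** The network consists of $m$ copies of a gadget. The copies share the source $s$ and a sink $t$. Each copy has six nodes of its own, $u,v,w,r,a,b$, and the following arcs.

| From | To | Type | Total flow in $x$ | Cost per unit |
|---|---|---|---|---|
| $s$ | $u$ | arc | $(k+1-\delta)/\beta$ | 0 |
| $u$ | $v$ | arc | $1/\beta$ | 0 |
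| $v$ | $w$ | arc | $(1-\delta)/\beta$ | 0 |
| $w$ | $r$ | arc | $z$ | 0 |
| $r$ | $t$ | bundle | $z$ | 0 |
| $w$ | $a$ | bundle | $k-(k-\delta)/\beta$ | 0 |
| $u$ | $a$ | bundle | $(k-\delta)/\beta$ | 1 |
| $v$ | $b$ | bundle | $\delta/\beta$ | 0 |
| $s$ | $b$ | bundle | $k-\delta/\beta$ | 1 |

Every node $a$ and every node $b$ is the sink of one commodity of demand $k$. Node $t$ is the sink of $q$ commodities of demand $k-\delta$.

All flow values are positive, and flow is conserved at $u,v,w,r$. Each of $a$ and $b$ receives $k$ units, and $t$ receives $q(k-\delta)$ units by (4). So $x$ satisfies the demands, and $d_{\max}/k=1$.

The network is acyclic. To draw it in the plane, place the $m$ paths $s,u,v,w,r,t$ side by side, with $a$ on the left of its path and $b$ on the right.

Write $e_j$ for the arc $(u,v)$ of copy $j$, and $D$ for the total demand. A path from $s$ to a sink either contains exactly one arc $e_j$ and has cost 0, or contains none and has cost 1. This gives a formula for the cost.

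**Observation 1.** *Every flow $y$ satisfying the demands has cost $c(y)=D-\sum_{j=1}^m y_{e_j}$.*

Now let $y$ be a $k$-splittable flow obeying (1). Every path ends with an arc of a bundle, and such an arc has $x_e\le k/N$. All path values are therefore at most $1+\alpha k/N\le1+\sigma$, and Lemma 1 applies.

**Observation 2.** *Each commodity uses exactly $k$ paths in $y$, all of value at most $1+\sigma$. A path to a node $a$ or $b$ has value at least $1-k\sigma$. A path to $t$ has value at least $1-\delta-k\sigma$.*

**Lemma 2.** *Each arc $e_j$ lies on at most one path of $y$.*

**Proof.** Fix a copy. Each of the arcs $(s,u)$, $(u,v)$, $(v,w)$, $(w,r)$ has $x_e\ge z$. By (1) and (5), these arcs satisfy $y_e<\beta x_e+1-2k\sigma$. With the table and (3), this means
$$\begin{aligned}
y_{(u,v)}&<2-2k\sigma, &\qquad y_{(w,r)}&<2-2\delta-2k\sigma,\\
y_{(v,w)}&<2-\delta-2k\sigma, & y_{(s,u)}&<k+2-\delta-2k\sigma .
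\end{aligned}\tag{6}$$
Suppose that two paths use $(u,v)$. We apply Observation 2 according to where they end.

- If neither ends in $t$, they put at least $2-2k\sigma$ on $(u,v)$.
- If both end in $t$, they put at least $2-2\delta-2k\sigma$ on $(w,r)$.
- If they end in $t$ and $a$, they put at least $2-\delta-2k\sigma$ on $(v,w)$.
- If they end in $t$ and $b$, they put at least $2-\delta-2k\sigma$ on $(s,u)$. This arc also carries the whole demand $k$ of $a$.

Each case contradicts (6). $\square$

**Lemma 3.** *The flow $y$ costs more than $x$.*

**Proof.** There are exactly $qk$ paths to $t$, of total value $q(k-\delta)$, and each uses an arc $e_j$. By Lemma 2, they occupy $qk$ distinct arcs $e_j$, which carry nothing else. Each of the other $m-qk$ arcs $e_j$ carries at most $1+\sigma$. Hence, by (5),
$$\sum_{j=1}^m y_{e_j}\le q(k-\delta)+(m-qk)(1+\sigma)\le m-\delta q+m\sigma<\frac m\beta=\sum_{j=1}^m x_{e_j}.$$
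The claim follows from Observation 1. $\square$

This proves Theorem 2.

## 3. Proof of Corollary 1

The next lemma is the argument of [6] with $\rho$ in place of $\frac{2k}{2k-1}$. We include it for completeness.

**Lemma 4.** *For all $k\ge1$ and $\rho>1$, we have $\alpha_k(\rho)\le\rho$.*

**Proof.** Scale so that $d_{\max}=k$. Let $Q$ be the set of flows that lie between $x$ and $\rho x$ and deliver $k$ units for every commodity. This set is nonempty: in a decomposition of $x$ into paths and cycles, multiply the paths of commodity $i$ by $k/d_i\in[1,\rho]$.

Let $\bar x$ be a cheapest flow in $Q$. By integrality of flow polytopes, $\bar x$ is a convex combination of integral flows $\bar y^\ell\le\lceil\bar x\rceil\le\rho x+1$ with the same demands. Decompose $\bar y^\ell$ into cycles and $k$ unit paths per commodity. Multiply the paths of commodity $i$ by $d_i/k$ and call the result $y^\ell$. It satisfies the original demands, and $\bar y^\ell/\rho\le y^\ell\le\bar y^\ell$.

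The corresponding convex combination $\tilde x$ of the flows $y^\ell$ satisfies $\bar x/\rho\le\tilde x\le\bar x$. Consequently
$$x\le x+\bar x-\tilde x\le x+(1-1/\rho)\rho x=\rho x,$$
so $x+\bar x-\tilde x\in Q$. Optimality of $\bar x$ gives $c(\tilde x)\le c(x)$. Some $y^\ell$ therefore costs at most $c(x)$, and deleting its cycles yields the required flow. $\square$

Theorem 1 and Lemma 4 give all upper bounds in Corollary 1. The lower bound in part 1 is Theorem 2 with $\delta=\frac14$, because $f_k(\frac14)=1+\frac1{10k-2}$.

For the other parts let $\delta:=k(\rho-1)/\rho$, so that $\rho=k/(k-\delta)$. If $\delta<\frac12$, Theorem 2 gives
$$\alpha_k(\rho)-1\ \ge\ (\rho-1)(1-2\delta)\,\frac{k-\delta}{k+(k-1)\delta}\ \ge\ (\rho-1)(1-2\delta)(1-\delta). \tag{7}$$

If $\delta<\frac14$, the right-hand side of (7) is at least $3\mu/8$. If $\delta\ge\frac14$, the demands $k$ and $k-\frac14$ are permitted, and so $\alpha_k(\rho)-1\ge\frac1{10k-2}\ge\frac1{8(2k-1)}\ge\mu/8$. This proves part 2.

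The lower bound in part 3 is trivial if $3k(\rho-1)\ge1$. Otherwise $\delta\le k(\rho-1)<\frac13$, and it follows from (7) and $(1-2\delta)(1-\delta)\ge1-3\delta$. $\square$

## 4. Proof of Theorem 3

With dyadic path values, we can simulate an unsplittable instance whose demands are nearly equal. We need the path values for two kinds of demands.

**Observation 3.** *Let $d_{\max}=k\ge2$.*

1. *A demand in $(k-\frac12,k]$ is split into $k$ equal path values.*
2. *Let $\varepsilon=\sum_{j=1}^{k-1}2^{-n-j}$ for an integer $n\ge1$. The demand $1+\varepsilon$ is split into one path of value 1 and $k-1$ paths of total value $\varepsilon$.*

**Proof.** If some exponent is negative, then $\sum_j2^{q_j}\le k-\frac12$. This gives part 1. The number $1+\varepsilon$ has exactly $k$ binary ones. Its binary expansion is thus its only representation as a sum of $k$ powers of 2, which gives part 2. $\square$

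We have $f_1(\delta)=1+\delta(1-2\delta)$, and this tends to $1+\frac1{2k}-\frac1{2k^2}$ as $\delta\to\frac1{2k}$. Choose $0<\delta<\frac1{2k}$ with $\alpha<f_1(\delta)$.

Let $I$ and $x$ be the instance and flow of Section 2 for one path per commodity and these values of $\alpha$ and $\delta$. The demands of $I$ are $1$ and $1-\delta$. Conditions (4) and (5) involve only the ratio $q/m$, so we may assume that $k$ divides $q$.

For $\varepsilon$ as in Observation 3, we modify $I$ and $x$ in three steps.

1. Merge the commodities with sink $t$ in groups of $k$. Each group becomes one commodity of demand $k(1-\delta)>k-\frac12$.
2. Raise the demand of each node $a$ and $b$ to $1+\varepsilon$, sending the additional flow along a fixed path.
3. Add a commodity of demand $k$ at a new sink, served by a new arc of cost 0 from $s$.

Call the resulting flow $x^\varepsilon$. The new instance has $d_{\max}/k=1$, and $x^\varepsilon\to x$ on the arcs of $I$ as $\varepsilon\to0$.

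Suppose that $y$ has dyadic path values and satisfies $y\le\alpha x^\varepsilon+1$ and $c(y)\le c(x^\varepsilon)$. Delete the commodity added in step 3. At each node $a$ and $b$, delete the $k-1$ paths of total value $\varepsilon$. By Observation 3, what remains is an unsplittable flow $y'$ for $I$, and
$$y'\le\alpha x^\varepsilon+1,\qquad c(y')\le c(x^\varepsilon). \tag{8}$$

The instance $I$ has finitely many unsplittable flows. By Theorem 2, each of them violates one of the inequalities (8) when $x^\varepsilon$ is replaced by $x$. For sufficiently small $\varepsilon$, each therefore violates (8) itself. For such $\varepsilon$, the flow $y$ cannot exist. $\square$

## 5. Proof of Theorem 4

In Section 2, every copy of the gadget has commodities of its own. We now let all copies serve the same four commodities, and use costs to draw a path through each node $a$. Put
$$\gamma:=\frac1{64k},\qquad \sigma:=\frac1{128k^2},\qquad \tau:=(k-1)\sigma=\frac\gamma2-\sigma .$$

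**Construction.** A sink $t$ has one commodity of demand $k-\frac14$, and a sink $t'$ has three commodities of demand $k$. There are $2k$ copies of the following gadget, each with its own nodes $u,v,w,a,a'$.

| From | To | Type | Total flow in $x$ | Cost per unit |
|---|---|---|---|---|
| $s$ | $u$ | arc | $7/4-7\gamma$ | 0 |
| $u$ | $v$ | arc | $1-2\gamma$ | 0 |
| $v$ | $w$ | arc | $3/4-5\gamma$ | 0 |
| $u$ | $a$ | arc | $3/4-5\gamma$ | 1 |
| $w$ | $a$ | arc | $1/4+3\gamma$ | 0 |
| $a$ | $a'$ | arc | $1-2\gamma$ | 0 |
| $w$ | $t$ | bundle | $1/2-8\gamma$ | 0 |
| $v$ | $t'$ | bundle | $1/4+3\gamma$ | 1 |
| $a'$ | $t'$ | bundle | $1-2\gamma$ | 0 |

One further bundle leads from $s$ to $t'$. It has cost 2 per unit and carries $\frac k2-\frac1{32}$. Every bundle has so many arcs that $(1+\gamma)x_e\le\sigma/2$ on each of them.

Flow is conserved at the inner nodes. Node $t$ receives $2k(\frac12-8\gamma)=k-\frac14$, and $t'$ receives $2k(\frac54+\gamma)+\frac k2-\frac1{32}=3k$. The cost is
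$$c(x)=2k(1-2\gamma)+k-\tfrac1{16}=3k-\tfrac18 .$$

Let $y$ be a $k$-splittable flow obeying (2), that is, $y\le(1+\gamma)x+1+\sigma/2$. The bundles bound all path values by $1+\sigma$. By Lemma 1, every commodity uses exactly $k$ paths. Applying the lemma to each commodity also shows that any $h$ paths have total value at least $h-\frac14-h\tau$. If they all end in $t'$, their total value is at least $h-h\tau$.

Call the arcs $(u,v)$ and $(a,a')$ *marked*. A *visit* is a pair consisting of a path of $y$ and a marked arc on that path.

**Lemma 5.** *There are at most two visits in each copy.*

**Proof.** From (2) and the table,
$$\begin{aligned}
y_{(u,v)},\ y_{(a,a')}&<2-\gamma+\sigma/2<2-2\tau,\\
y_{(v,w)}&<\tfrac74-4\gamma+\sigma/2<\tfrac74-2\tau,\\
y_{(s,u)}&<\tfrac{11}4-5\gamma+\sigma/2<\tfrac{11}4-3\tau .
\end{aligned}$$
So at most two paths enter the copy. Each of $(v,w)$ and $(a,a')$ lies on at most one path, and $(u,v)$ lies on at most one path to $t'$.

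If there were three or more visits, then exactly two paths would enter the copy, both would use $(u,v)$, and one would also use $(a,a')$. That path ends in $t'$ and passes through $(v,w)$. The other path must then end in $t$, so it passes through $(v,w)$ as well. This is a contradiction. $\square$

By Lemma 5 there are at most $4k$ visits in total. The paths to $t$ account for exactly $k$ of them, which leaves at most $3k$ for the paths to $t'$.

The cost per unit of an $s$-$t'$-path is 2 minus the number of its marked arcs. The paths to $t'$ have total value $3k$, and each has value at most $1+\sigma$. Therefore
$$c(y)\ \ge\ 6k-3k(1+\sigma)\ \ge\ 3k-\frac3{128}\ >\ 3k-\frac1{32}\ >\ \Bigl(1+\frac1{32k}\Bigr)\Bigl(3k-\frac18\Bigr).$$
This proves Theorem 4. $\square$
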